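# Population Control meets Finite Precision: Global Convergence without Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider test-based population size adaptation (TBPSA) on noise-free multimodal functions. Cauwet and Teytaud proved that some sample almost surely leaves a bounded plateau. They also suggested, from experiments, that finite machine precision acts as a restart. We prove that it does. If the values of a smooth coercive function are capped and rounded at almost any precision, then the samples of TBPSA are almost surely dense, and the best visited point becomes globally optimal at that precision in finite time. This holds in every dimension and from every initialization, with no lower bound on the step-size. It follows from a theorem on arbitrary measurable functions: neither the interior of a plateau nor a smooth edge between two plateaus can trap the algorithm. With a constant population the conclusion fails.

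## 1 Introduction

### 1.1 Population control

Hellwig and Beyer [9] introduced a statistical test that enlarges the population of an evolution strategy (ES) when progress cannot be detected. TBPSA is the variant implemented in Nevergrad [10]. It was designed for noisy problems. Cauwet and Teytaud [3] found that it is also effective on noise-free multimodal ones.

### 1.2 Multimodal optimization

The main theorem of [3] concerns a bounded set on which the objective is constant: almost surely, some offspring or parent lies outside it. Its proof uses that the logarithm of the step-size is a martingale under random selection.

That argument ends at the first exit. When the plateau is the bottom of a basin, the exiting offspring is typically worse than the others and is discarded. From then on, selection favors small step-sizes, and the test may shrink the population. A first exit therefore does not show that a better basin is ever found. We analyze the entire run and obtain global optimization.

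### 1.3 Known convergence results

**1.3.1 Convergence in the noise-free case.** Step-size adaptive ES converge linearly on classes of scaling-invariant functions [14]. On general landscapes, Glasmachers [7] gives conditions under which the (1+1)-ES approaches a critical point. Global optimality cannot be expected in this generality. Rudolph [11] gives a counterexample, and Gissler [6] shows that a step-size adaptive ES started near a nondegenerate local minimum converges to it with high probability. By [3, Theorem 2.5], an exponentially growing population does not compensate for an exponentially decreasing step-size.

**1.3.2 Convergence in the multimodal case.** Classical global results assume that the probability of sampling a target does not decay too quickly [12]. Others add random diversification [1] or keep the variance fixed [5]. On plateaus created by discretization, the step-size of CMA-ES can collapse [13], and the analysis in [8] concerns algorithms with an imposed lower bound on the standard deviation. To our knowledge, [3] is the closest earlier result, and global convergence of TBPSA has not been proved before.

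### 1.4 Optimization algorithms

**1.4.1 TBPSA.** We minimize a Borel function $f:\mathbb R^d\to\mathbb R$. Fix $\tau>0$; the value in [3] is $1$. The *state* at generation $n$ is $(x_n,\sigma_n)\in\mathbb R^d\times(0,\infty)$. For $i\le\lambda_n$, draw independent $N_{n,i}\sim\mathcal N(0,\tau^2)$ and $Z_{n,i}\sim\mathcal N(0,I_d)$, and set

$$Y_{n,i}=e^{N_{n,i}}Z_{n,i},\qquad x_{n,i}=x_n+\sigma_nY_{n,i},\qquad W_{n,i}=(Y_{n,i},N_{n,i}).$$

The $\mu_n$ best offspring are selected, with ties broken by independent uniform labels. Let $\bar W_n=(\bar Y_n,\bar N_n)$ be the average of the selected $W_{n,i}$. Then

$$x_{n+1}=x_n+\sigma_n\bar Y_n,\qquad \sigma_{n+1}=\sigma_ne^{\bar N_n}.$$

The integers $\lambda_n,\mu_n$ may be any measurable functions of the past that satisfy the following conditions, for some $\rho>0$, $\kappa\ge1$ and $\gamma>1$.

- **(P1)** $\rho\le\mu_n/\lambda_n\le1-\rho$.
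- **(P2)** If $m<n$ and all offspring of the generations strictly between $m$ and $n$ share one fitness value, then $\lambda_n\ge\kappa^{-1}\gamma^{n-m}\lambda_m$.

Doubling at every generation, as in the analysis of [3], satisfies (P2). So does a real test. Suppose that it runs at least once every $w$ generations, reads only the last $w$ generations, and at worst halves $\lambda$. As in [3], equal values count as no significant difference, so they cause doubling. In the situation of (P2), at most $w$ updates decrease $\lambda$ and at least $(n-m)/w-2$ double it. Hence (P2) holds with $\gamma=2^{1/w}$ and $\kappa=2^{w+2}$. For TBPSA, with one test per block of $5\lambda$ evaluations, $w=5$ and $\rho=1/4$.

**1.4.2 NaiveTBPSA.** This is the same algorithm, recommending the best point evaluated so far [3].

## 2 Can a plateau hide the optimum?

A run could miss the optimum because its step-size collapses, or because its state goes to infinity. We treat three situations.

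- Inside a plateau, a path that keeps missing the target has finite length, so the step-size cannot collapse.
- At a smooth edge, selection carries the parent into the better plateau.
- At infinity, the first argument applies again if $f$ is constant there.

### 2.1 Only singular points can trap population control

**Definition 2.1.** A point $z$ is *regular* for $f$ in either of two cases:

- $f$ is constant near $z$;
- there are values $v<v'$ and a $C^1$ function $h$ near $z$, with $h(z)=0$ and $\nabla h(z)\ne0$, such that near $z$ we have $f=v$ on $\{h>0\}$ and $f=v'$ on $\{h<0\}$.

Other points are *singular*. A generation *hits* a set if one of its offspring belongs to it.

**Theorem 2.2 (plateaus and their smooth edges are not traps).** Assume (P1) and (P2). Let $f$ be any Borel function, and let $A$ be a Borel set of positive Lebesgue measure. Almost surely, if only finitely many generations hit $A$, then:

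1. every cluster point of $(x_n,\sigma_n)$ in $\mathbb R^d\times[0,\infty)$ has the form $(z,0)$ with $z$ singular;
2. if $f$ is constant outside a bounded set, a cluster point exists.

In particular, if $f$ has no singular point and is constant outside a bounded set, then $A$ is almost surely hit infinitely often.

A *rounding map* is a nondecreasing step function $\psi:\mathbb R\to\mathbb R$ that has finitely many jumps in each bounded interval and is constant near $+\infty$. The last condition models overflow. Its jump points are its *thresholds*.

**Corollary 2.3 (finite precision gives global convergence).** Let $g$ be continuous and coercive, and let $\psi$ be a rounding map. Suppose that $g$ is $C^1$ with nonzero gradient near every point whose value is a threshold. Run the algorithm on $f=\psi\circ g$. Almost surely, the offspring are dense in $\mathbb R^d$, and from some generation on NaiveTBPSA recommends a global minimizer of $f$.

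In particular, let $g\in C^d(\mathbb R^d)$ be coercive. For almost every $\epsilon>0$ and every $M>\min g+\epsilon$, this applies to

$$f=\epsilon\big\lfloor \min(g,M)/\epsilon+\tfrac12\big\rfloor,$$

and the recommendation $\hat x$ eventually satisfies $g(\hat x)<\min g+\epsilon$.

The Rastrigin, Griewank and Rosenbrock functions are examples of such $g$.

**Corollary 2.4 (which plateaus are escaped).** Let $f$ be constant on a Borel set $S$, bounded or not. Some offspring almost surely lies outside $S$ if and only if $\mathbb R^d\setminus S$ has positive measure.

*Remark.* The theorem of [3] leaves the update of $x_n$ unspecified, whereas we use the update of TBPSA. Some restriction is needed here, since an arbitrary update could send the parent to infinity inside a half-space. The upper bound in (P1), absent from [3], is used only at edges.

### 2.2 What one generation does

We may assume that $A$ is bounded. Write $\mathbb P_n,\mathbb E_n$ for conditioning on everything determined before generation $n$ is sampled. Let $W=(Y,N)$ be a generic mutation. It is centered and has all moments. Constants $C$ never depend on the time, the state, the population size or the past.

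**Lemma 2.5.** The density of $Y$ is $\varphi(|y|)$, where $\varphi$ is positive, continuous and decreasing. As $t\to\infty$,

$$\log\varphi(t)\sim\log\mathbb P(|Y|\ge t)\sim-\frac{(\log t)^2}{2\tau^2}.$$

Moreover, $\mathbb E[N\mid Y]=\theta(|Y|)$ with $\theta(t)\to\infty$.

**Proof.** We have $\varphi(t)=(2\pi)^{-d/2}\,\mathbb E\exp(-dN-t^2e^{-2N}/2)$. Restricting to $N\in[\log t,\log t+1]$ gives the lower estimate for $\varphi$. For each $\epsilon>0$,

$$\mathbb P(|Y|\ge t)\le\mathbb P(N\ge(1-\epsilon)\log t)+\mathbb P(|Z|\ge t^\epsilon),$$

which gives the upper estimate for the tail. The inequality $\mathbb P(|Y|\ge t)\ge C^{-1}t^d\varphi(2t)$ gives the other two estimates.

The product $\theta(t)\varphi(t)$ is given by the formula for $\varphi$ with an extra factor $N$. For fixed $\Lambda$, the event $\{N\le\Lambda\}$ contributes $O(\exp(-t^2e^{-2\Lambda}/2))=o(\varphi(t))$ to both expectations. Thus $\liminf\theta\ge\Lambda$. ∎

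**Lemma 2.6.** Consider one generation from $(x,\sigma)$, with sizes $\lambda,\mu$ satisfying (P1).

(a) For any value $v$,
$$\mathbb E|\bar W|^2\le C\big(\lambda^{-1}+\mathbb P(f(x+\sigma Y)\ne v)\big).$$

(b) If $\tilde W$ is the average obtained by ranking the same offspring with $\tilde f$, then
$$\mathbb E|\bar W-\tilde W|\le C\,\mathbb P\big(f(x+\sigma Y)\ne\tilde f(x+\sigma Y)\big)^{9/10}.$$

(c) Suppose that $\tilde f$ takes two values, the smaller one on $G$, and that $\nu=\mathbb P(x+\sigma Y\in G)\in(0,1)$. Then, for some $\omega\in[\rho/2,1/\rho]$,
$$\mathbb E\tilde W=\omega\,\mathbb E[W\mathbf 1_G(x+\sigma Y)],\qquad \mathbb E|\tilde W-\mathbb E\tilde W|^2\le\frac{C}{\lambda\nu(1-\nu)}.$$

**Proof.** Changing one fitness value causes at most one exchange in the selected set. So if $f$ and $\tilde f$ differ at $Q$ offspring, the selected sets satisfy $|I\triangle\tilde I|\le2Q$.

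(a) Take $\tilde f\equiv v$, and let $q$ be the probability in the statement. Selection by $\tilde f$ is random, so $\mathbb E|\tilde W|^2=\mathbb E|W|^2/\mu$. By Cauchy–Schwarz and independence,

$$\mu^2\,\mathbb E|\bar W-\tilde W|^2\le2\,\mathbb E\Big[Q\sum_i|W_i|^2\Big]\le2(\lambda^2q+\lambda)\,\mathbb E|W|^2.$$

(b) Hölder's inequality gives $\mu\,\mathbb E|\bar W-\tilde W|\le(2\mathbb EQ)^{9/10}(\lambda\mathbb E|W|^{10})^{1/10}$.

(c) Let $\alpha_+$ and $\alpha_-$ be the selection probabilities of an offspring in $G$ and outside $G$. Given the side on which an offspring falls, its selection is independent of its mutation. Since $\mathbb EW=0$, the formula for the mean holds with $\omega=(\lambda/\mu)(\alpha_+-\alpha_-)\le1/\rho$.

Let $J\sim\mathrm{Bin}(\lambda,\nu)$ count the offspring in $G$. Then $\lambda\nu\alpha_+=\mathbb E\min(J,\mu)$ and $\nu\alpha_++(1-\nu)\alpha_-=\mu/\lambda$. Therefore

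$$\omega=\frac{\mathbb E[\min(J/\mu,1)-J/\lambda]}{\nu(1-\nu)}\ge\frac{\rho\,\mathbb E[(J/\lambda)(1-J/\lambda)]}{\nu(1-\nu)}=\rho\Big(1-\frac1\lambda\Big)\ge\frac\rho2.$$

Given all sides and labels, the selected mutations are independent, with second moments at most $C/(\nu(1-\nu))$. Their conditional mean is an affine function of $\min(J/\mu,1)$, whose squared slope obeys the same bound. As $\operatorname{Var}\min(J/\mu,1)\le C/\lambda$, the variance bound follows. ∎

Given a starting time $n$ and a value $v$ known at that time, put, for $k\ge n$,

$$p_k=\mathbb P_k(x_{k,1}\in A),\qquad q_k=\mathbb P_k(f(x_{k,1})\ne v).$$

Let $\xi_k$ indicate that some offspring of generation $k$ has fitness different from $v$. Then $\mathbb E_k\xi_k\le\min(1,\lambda_kq_k)$.

**Lemma 2.7.** There is $C_1\ge1$ such that, for $\beta\in\{1/3,1\}$ and $k\ge n$,

$$\sum_{n\le j<k}\lambda_j^{-\beta}\le C_1\Big(1+\sum_{n\le j<k}\xi_j\lambda_j^{-\beta}\Big).$$

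**Proof.** For $j>n$, let $m$ be the last index in $[n,j)$ with $\xi_m=1$, or $m=n$ if there is none. By (P2), $\lambda_j^{-\beta}\le\kappa^\beta\gamma^{-\beta(j-m)}\lambda_m^{-\beta}$. Sum the geometric series attached to each $m$. ∎

### 2.3 The interior of a plateau is not a trap

**Definition 2.8.** A set of states is *safe* if there is $c>0$ such that, whenever $(x_n,\sigma_n)$ belongs to it,
$$\mathbb P_n(\text{some generation }k\ge n\text{ hits }A)\ge c.$$
A run is *confined* if its states remain in some compact subset of $\mathbb R^d\times(0,\infty)$.

**Lemma 2.9.**

(a) Compact subsets of $\mathbb R^d\times(0,\infty)$ are safe, and so are finite unions of safe sets.

(b) Almost surely, a run that visits a given safe set infinitely often hits $A$ infinitely often. The same holds for confined runs.

(c) Let $D'$ be safe and $c'>0$. Suppose that, whenever the state is in $D$, the run later enters $D'$ or is confined with conditional probability at least $c'$. Then $D$ is safe.

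**Proof.** On a compact set, $p_n$ is bounded below, which gives (a). Let $E_m$ be the event that some generation $k\ge m$ hits $A$. Infinitely many visits to a safe set give $\limsup_n\mathbb P_n(E_m)>0$. By Lévy's zero–one law, $E_m$ then occurs, for every $m$. For confined runs, use a countable exhaustion by compact sets. In (c), one of the two alternatives has conditional probability at least $c'/2$. Apply safety at the entrance time into $D'$, or apply (b). ∎

The next lemma is the central estimate. A population can stay small only if offspring leave the plateau, and then some offspring also reach the target.

**Lemma 2.10.** Let $H$ be the first $k>n$ such that generation $k-1$ hits $A$. Let $K\ge1$, and let $T\ge n$ be a stopping time such that $q_k^{4/3}\le Kp_k$ for $n\le k<T$. Then

$$\mathbb E_n\sum_{n\le k<T\wedge H}|\bar W_k|\le C_2K,$$

where $C_2$ depends only on $d,\tau,\rho,\kappa,\gamma$.

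**Proof.** All sums run over $n\le k<T\wedge H$. We truncate them at a finite horizon, and remove it at the end by monotone convergence.

Put $\pi_k=\min(1,\lambda_kp_k)$. Generation $k$ hits $A$ with conditional probability at least $\pi_k/2$. At most one generation in the sum does so. Hence $\mathbb E_n\sum\pi_k\le2$.

Let $\epsilon=1/(2C_1)$. If $\lambda_kq_k>\epsilon$, then $\lambda_k^{-1/3}\le\min(1,\epsilon^{-4/3}\lambda_kq_k^{4/3})\le\epsilon^{-4/3}K\pi_k$. So in all cases

$$\lambda_k^{-1/3}\,\mathbb E_k\xi_k\le\epsilon\lambda_k^{-1/3}+\epsilon^{-4/3}K\pi_k.$$

Insert this in Lemma 2.7 and absorb the first term into the left side. We obtain $\mathbb E_n\sum\lambda_k^{-1/3}\le CK$.

Next, $q_k^{1/2}\le\lambda_k^{-1/3}+K\pi_k$. Indeed, if $\lambda_kq_k^{4/3}\le1$ then $q_k^{1/2}\le\lambda_k^{-3/8}$, and otherwise $K\pi_k\ge1$. Lemma 2.6(a) now gives $\mathbb E_k|\bar W_k|\le C(\lambda_k^{-1/3}+K\pi_k)$, and we sum over $k$. ∎

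**Lemma 2.11.** For every $M$ there is $\delta>0$ such that the following set is safe:

$$\{(x,\sigma):\ |x|\le M,\ \sigma\le\delta,\ f\text{ is constant on }B(x,\sigma^{1/10}/2)\}.$$

**Proof.** Start from such a state at time $n$. Put $v=f(x_n)$ and $L=\log(1/\sigma_n)$. Fix $\ell>0$, and let $T$ be the first $k$ with $\sum_{n\le j<k}|\bar W_j|>\ell$. For $n\le k<T$,

$$e^{-\ell}\le\sigma_k/\sigma_n\le e^\ell,\qquad |x_k-x_n|\le\ell e^\ell\sigma_n.$$

Lemma 2.5 gives, uniformly as $L\to\infty$,

$$q_k\le\exp\Big(-(0.81+o(1))\frac{L^2}{2\tau^2}\Big),\qquad p_k\ge\exp\Big(-(1+o(1))\frac{L^2}{2\tau^2}\Big).\tag{1}$$

Since $\frac43\cdot0.81>1$, Lemma 2.10 applies with $K=1$ when $\delta$ is small. By Markov's inequality,

$$\mathbb P_n(T<H)\le C_2/\ell.\tag{2}$$

If $H\le T$, then either $A$ is hit or the run is confined. Take $\ell=2C_2$ and use Lemma 2.9(b). ∎

The same argument determines the cost of recovering from a small step-size, whatever $f$ does outside the plateau.

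**Proposition 2.12.** Let $f$ be constant near $x_0$. Let $A$ be bounded, of positive measure, and at positive distance from $x_0$. The number $\mathcal T$ of evaluations up to the first offspring in $A$ satisfies

$$\frac{\log\mathcal T}{(\log\sigma_0)^2}\longrightarrow\frac1{2\tau^2}\quad\text{in probability as }\sigma_0\to0.$$

**Proof.** Use the previous proof with $n=0$. Before time $T$, hitting $A$ requires $|Y|\ge1/(C\sigma_0)$, with $C$ depending on $\ell$. Together with (1), this gives deterministic bounds $p_-\le p_k\le p_+$ with $\log p_\pm\sim-L^2/(2\tau^2)$. Revealing the offspring one at a time gives

$$\mathbb P(\mathcal T\le m,\ H\le T)\le mp_+,\qquad \mathbb P(\mathcal T>m,\ H\le T)\le(1-p_-)^m.$$

Use (2), let $\sigma_0\to0$, and then let $\ell\to\infty$. ∎

### 2.4 A smooth edge is not a trap

Fix a regular point of the second kind. The algorithm commutes with isometries. By the implicit function theorem, we may therefore assume that the point is $0$ and that

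$$h(y)=y_1-\chi(y'),\qquad y=(y_1,y'),\qquad \chi(0)=0,\quad\nabla\chi(0)=0,$$

with $\chi$ of class $C^1$ near $0$. Composing $\chi$ with the projection onto a small ball makes it globally defined and $\frac12$-Lipschitz. In particular, $h$ is $2$-Lipschitz. For $d=1$, take $\chi=0$.

Let $\tilde f$ equal $v$ on $G=\{h>0\}$ and $v'>v$ elsewhere. Then $f=\tilde f$ on $B(0,r)\setminus\{h=0\}$ for some $r>0$. The convex cone $\mathcal K=\{m:|m'|\le m_1/2\}$ satisfies

$$h(y+m)\ge h(y)+|m|/2\qquad(y\in\mathbb R^d,\ m\in\mathcal K).\tag{3}$$

Write $V_\delta=\{(x,\sigma):|x|<\delta,\ \sigma<\delta\}$. We will show that some $V_\delta$ is safe. For parameters $R_0,\delta_0$, define a strip on each side of the edge:

$$\Sigma^\pm=V_{\delta_0}\cap\{R_0\sigma\le\pm h(x)<\sigma^{1/10}\}.$$

In a strip, $q_k$ and $\xi_k$ refer to the value of $f$ on the parent's side. Let $O_k$ be the event that $h(x_k+\sigma_kY)$ and $h(x_k)$ have opposite signs, where $Y$ is a fresh mutation. Set

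$$b_k=\mathbb P_k(O_k),\qquad a_k=\lambda_k^{-1}+b_k\le2.$$

**Lemma 2.13.** One can choose $R_0\ge1$ and $\delta_0\in(0,1)$ so that $V_{\delta_0}\cap\{|h(x)|\ge\sigma^{1/10}\}$ is safe and, whenever $(x_k,\sigma_k)\in\Sigma^\pm$,

$$q_k\le2b_k,\qquad \mathbb E_k|\bar W_k|^2\le Ca_k,$$

$$\pm\mathbb E_k\bar N_k\le-(2C_1+1)b_k,\qquad \operatorname{dist}(\mathbb E_k\bar Y_k,\mathcal K)\le b_k.$$

**Proof.** Safety for small $\delta_0$ follows from Lemma 2.11.

Drop the index $k$, and put $L=\log(1/\sigma)$ and $s=\sigma^{1/10}$. The ball of radius $s$ centered at $x\mp4s(1,0,\dots,0)$ lies on the side opposite to $x$. Hence

$$b\ge C^{-1}(s/\sigma)^d\varphi(5s/\sigma)=\exp\Big(-(0.81+o(1))\frac{L^2}{2\tau^2}\Big).$$

For $\delta_0\le r/2$, the probability $\zeta$ that an offspring leaves $B(0,r)$ is at most $\exp(-(1+o(1))L^2/(2\tau^2))$. So $\zeta^{9/10}=o(b)$ uniformly. For small $\delta_0$, this gives $q\le b+\zeta\le2b$. Lemma 2.6 then gives the second moment bound, and

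$$\big|\mathbb E\bar W-\omega\,\mathbb E[W\mathbf 1_G(x+\sigma Y)]\big|\le b.\tag{4}$$

On $O$ we have $|Y|\ge R_0/2$. Since $\mathbb EN=0$,

$$\mp\mathbb E[N\mathbf 1_G(x+\sigma Y)]=\mathbb E[N\mathbf 1_O]\ge b\inf_{t\ge R_0/2}\theta(t).$$

Choose $R_0$ so that the infimum is at least $(2/\rho)(2C_1+2)$. Then (4) gives the bound on $\mathbb E\bar N$.

It remains to show that $m=\mathbb E[Y\mathbf 1_G(x+\sigma Y)]$ belongs to $\mathcal K$. If a unit vector $e$ satisfies $e_1\ge|e'|/2$, then $\mathbf 1_G$ is nondecreasing in the direction $e$. Pairing $Y$ with its reflection across $e^\perp$ gives $m\cdot e\ge0$. Take $e=(1,0,\dots,0)$ and, if $m'\neq0$, take $e$ proportional to $(1/2,-m'/|m'|)$. This gives $|m'|\le m_1/2$. ∎

**Lemma 2.14.** Let $T>n$ be a stopping time such that the states at times $n\le k<T$ lie in one strip. There is a random variable $\Delta\ge0$ with

$$\mathbb E_n\Delta\le\mathbb E_n\sum_{n\le k<T}\sigma_ka_k+C\Big(\mathbb E_n\sum_{n\le k<T}\sigma_k^2a_k\Big)^{1/2}$$

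such that, for every finite $k\in[n,T]$,

$$h(x_k)\ge h(x_n)-2\Delta,\qquad |x_k-x_n|\le2\sup_{n\le j<T}\sigma_j^{1/10}+5\Delta.$$

**Proof.** Let $\Pi$ be the projection onto $\mathcal K$. Write $x_k=x_n+m_k+e_k$, where

$$m_k=\sum_{n\le j<k}\sigma_j\,\Pi(\mathbb E_j\bar Y_j)\in\mathcal K.$$

By Lemma 2.13, $e_k$ is a martingale with conditional variances at most $C\sigma_j^2a_j$, plus a sum of terms of norm at most $\sigma_ja_j$. Set

$$\Delta=\sup_{n\le k\le T}|e_k|+\sup_{n\le k<T}|x_{k+1}-x_k|.$$

Doob's $L^2$ inequality controls the martingale. The second supremum is at most $(\sum\sigma_k^2|\bar Y_k|^2)^{1/2}$. This proves the bound on $\mathbb E_n\Delta$.

By (3), $h(x_k)-h(x_n)\ge|m_k|/2-2|e_k|$, which gives the first inequality. For $k<T$, the left side is at most $\sup_j\sigma_j^{1/10}$, because both states lie in the same strip. Hence $|x_k-x_n|\le2\sup_j\sigma_j^{1/10}+5|e_k|$. For $k=T$, add the last step. ∎

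We begin with the better side of the edge.

**Lemma 2.15.** There are $R_1$ and $\delta>0$ such that $V_\delta\cap\{h(x)\ge R_1\sigma\}$ is safe.

**Proof.** We will take $R_1\ge R_0$ and $\delta\le\delta_0$, so by Lemma 2.13 we may start in $\Sigma^+$. Let $n$ be the starting time and $T_0$ the exit time from $\Sigma^+$. For $n\le j<T_0$, put $D_j=\bar N_j+C_1\xi_j/\lambda_j$. Since $\mathbb E_j\xi_j/\lambda_j\le q_j\le2b_j$,

$$\mathbb E_jD_j\le-b_j,\qquad \mathbb E_jD_j^2\le Ca_j.$$

Let $t_k=\sum a_j$ and $M_k=\sum(D_j-\mathbb E_jD_j)$, both summed over $n\le j<k\wedge T_0$. Lemma 2.7 with $\beta=1$ gives

$$\log(\sigma_k/\sigma_n)\le C_1+M_k-t_k\qquad(n\le k\le T_0).$$

We use the Dubins–Savage inequality [4]. For a square-integrable martingale $M$ starting at $0$, with predictable quadratic variation $\langle M\rangle$, and for $\alpha,\beta>0$, it states that

$$\mathbb P(\exists k:\ M_k\ge\beta+\alpha\langle M\rangle_k)\le\frac1{1+\alpha\beta}.$$

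Here $\langle M\rangle_k\le Ct_k$. Taking $\alpha=1/(2C)$ and $\beta=6C$, we find a constant $B\ge1$ such that, with conditional probability at least $3/4$,

$$\sigma_k\le B\sigma_ne^{-t_k/2}\quad\text{for all finite }k\in[n,T_0].\tag{5}$$

Let $T$ be the minimum of $T_0$ and the first time at which the inequality in (5) fails. Since $a_k=t_{k+1}-t_k\le2$, comparison with an integral gives

$$\sum_{n\le k<T}\sigma_ka_k\le C\sigma_n,\qquad \sum_{n\le k<T}\sigma_k^2a_k\le C\sigma_n^2.$$

By Lemma 2.14 and Markov's inequality, there is a constant $B'$ such that, with conditional probability at least $1/2$, both (5) and $\Delta\le B'\sigma_n$ hold. On this event $T=T_0$.

Neither $B$ nor $B'$ depends on $R_1$. Set $R_1=R_0B+2B'$. On the event above, for every finite $k\in[n,T_0]$,

$$h(x_k)\ge R_0B\sigma_n\ge R_0\sigma_k,\qquad |x_k-x_n|\le2(B\sigma_n)^{1/10}+5B'\sigma_n.$$

For small $\delta$, all these states lie in $V_{\delta_0}$. If $T_0<\infty$, the exit state must therefore satisfy $h(x)\ge\sigma^{1/10}$, and it belongs to the safe set of Lemma 2.13. If $T_0=\infty$, then $\sigma_k>h(x_k)^{10}\ge(R_0B\sigma_n)^{10}$ for all $k\ge n$, so the run is confined. Apply Lemma 2.9(c). ∎

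Next we cross the edge.

**Lemma 2.16.** For every $u\in\mathbb R$ there is $\delta>0$ such that $V_\delta\cap\{h(x)\ge u\sigma\}$ is safe.

**Proof.** Call $u$ admissible if such a $\delta$ exists. By Lemma 2.15, the admissible values form a nonempty interval that is unbounded above. Suppose that its infimum $u$ is finite, and put

$$(m,s)=\mathbb E\big[(Y_1,N)\mathbf 1_{\{Y_1>-u\}}\big].$$

By symmetry, $m>0$. Also $s=\mathbb E[N\Phi(ue^{-N})]$, where $\Phi$ is the standard normal distribution function. The map $N\mapsto u\Phi(ue^{-N})$ is nonincreasing, so $us\le0$. It follows that $ue^{-\omega s}\ge u$ for $\omega>0$. Hence, for some $\epsilon\in(0,1/2]$,

$$(u+\omega m)e^{-\omega s}\ge u+2\epsilon\qquad\text{for all }\omega\in[\rho/2,1/\rho].\tag{6}$$

Choose $\delta$ so that $D'=V_\delta\cap\{h(x)\ge(u+\epsilon)\sigma\}$ is safe.

We claim that there is $\eta>0$ such that, from any state in $V_\eta$ with $|h(x)/\sigma-u|\le\eta$, and for any population size, the next state lies in $D'$ with probability at least $\eta$. These states then form a safe set. As $u+\eta$ is admissible, so is $u-\eta$, which is a contradiction.

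If the claim fails, there is a sequence of quadruples $(x,\sigma,\lambda,\mu)$ along which $x\to0$, $\sigma\to0$, $h(x)/\sigma\to u$, and the probability of entering $D'$ tends to $0$. By Lemma 2.6(a), $\bar W$ is bounded in $L^2$, so the next state tends to $(0,0)$ in probability. As $\nabla\chi$ is continuous and vanishes at $0$, the next value of $h(x)/\sigma$ equals

$$(u+\bar Y_1)e^{-\bar N}+o(1)\quad\text{in probability},\tag{7}$$

where $\bar Y_1$ is the first coordinate of $\bar Y$. After passing to a subsequence, there are two cases.

*The size $\lambda$ is constant.* With a fixed positive probability, every offspring has $|N|\le1$ and $Y_1\ge|u|+3(|u|+1)$. On this event the main term of (7) is at least $u+1\ge u+2\epsilon$.

*The size $\lambda$ tends to infinity.* We have $\mathbf 1_G(x+\sigma Y)\to\mathbf 1_{\{Y_1>-u\}}$ almost surely, and $0<\mathbb P(Y_1>-u)<1$. By Lemma 2.6(b) and (c), along a further subsequence, $(\bar Y_1,\bar N)\to\omega(m,s)$ in probability for some $\omega\in[\rho/2,1/\rho]$. Now (6) applies.

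In both cases the probability of entering $D'$ stays away from $0$. This proves the claim. ∎

Only the strip on the worse side remains.

**Lemma 2.17.** There is $\eta>0$ such that $V_\eta$ is safe.

**Proof.** By Lemma 2.13 and Lemma 2.16 with $u=-R_0$, the set $V_{\delta_1}\setminus\Sigma^-$ is safe for some $\delta_1\le\delta_0$. Let $\eta<\min(\delta_1,1/e)$, and start at time $n$ in $V_\eta\cap\Sigma^-$. Let $T$ be the first time at which the state leaves $\Sigma^-$ or $\sigma_k\ge\eta$. Put $L=\log(1/\eta)$ and $L_k=\log(1/\sigma_k)$. The constants below do not depend on $\eta$.

We first show that, on $\{n\le m<T\}$,

$$\mathbb E_m\sum_{m\le k<T}a_k\le CL_m.\tag{8}$$

Let $T'=T\wedge(m+j)$ with $j\ge1$, and let $X=\mathbb E_m\sum_{m\le k<T'}a_k$, which is finite. The drift of $\log\sigma_k$ is at least $b_k$, and $\log\sigma_{T'}\le|\bar N_{T'-1}|$. Thus, with sums over $m\le k<T'$,

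$$\mathbb E_m\sum b_k\le\mathbb E_m\log\frac{\sigma_{T'}}{\sigma_m}\le L_m+\Big(\mathbb E_m\sum\bar N_k^2\Big)^{1/2}\le L_m+C\sqrt X.$$

Lemma 2.7 and $q_k\le2b_k$ give $X\le C(1+\mathbb E_m\sum b_k)$. Since $L_m\ge1$, we get $X\le C(L_m+\sqrt X)$, and hence $X\le CL_m$. Letting $j\to\infty$ proves (8).

For each integer $i\ge0$, apply (8) at the first time $m\in[n,T)$ with $L_m\le2^{i+1}L$, if there is one. The times with $2^iL<L_k\le2^{i+1}L$ then contribute at most $C2^{-i}/L$ to the expectation of $\sum a_k/L_k^2$. Therefore

$$\mathbb E_n\sum_{n\le k<T}\frac{a_k}{L_k^2}\le\frac CL.\tag{9}$$

By Chebyshev's inequality and (9), with conditional probability at least $1-C/L$ we have $\bar N_k\le L_k/2$ for all $n\le k<T$. On this event, $\sigma_T\le\eta^{1/2}$ if $T<\infty$. Also $\sigma_k^2\le\sigma_k\le L_k^{-2}$, so (9) and Lemma 2.14 give $\mathbb E_n\Delta\le CL^{-1/2}$, and $|x_T|\le\eta+2\eta^{1/10}+5\Delta$ if $T<\infty$.

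For small $\eta$, it follows that with conditional probability at least $1/2$, either $T=\infty$ or the state at time $T$ lies in $V_{\delta_1}$. In the second case that state belongs to the safe set

$$(V_{\delta_1}\setminus\Sigma^-)\ \cup\ \{|x|\le\delta_1,\ \eta\le\sigma\le\delta_1\}.$$

Finally, by (8), $\log\sigma_{k\wedge T}$ is the sum of a nondecreasing process and an $L^2$-bounded martingale. By Doob's convergence theorem, it is almost surely bounded below. So on $\{T=\infty\}$ the run is confined. Apply Lemma 2.9(c). ∎

### 2.5 Population control reaches the optimum

**Proof of Theorem 2.2.** By Lemmas 2.11 and 2.17, every regular point $z$ has a radius $\delta(z)>0$ such that $B(z,\delta(z))\times(0,\delta(z))$ is safe. Countably many of these balls cover the regular points. Add to the corresponding safe sets a countable compact exhaustion of $\mathbb R^d\times(0,\infty)$. By Lemma 2.9(b), a run with finitely many hits almost surely visits each of these sets finitely often. This proves part 1.

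For part 2, choose $M$ so that $A\subset B(0,M)$ and $f=v$ outside $B(0,M)$. We check that $q_k^{4/3}\le Kp_k$, for a fixed $K$, on the set

$$F=\{|x|\ge3M\}\cup\{\sigma\ge1\}.$$

If $|x|<3M$ and $\sigma\ge1$, then $q_k\le C\sigma^{-d}\varphi(0)$ and $p_k\ge C^{-1}\sigma^{-d}\varphi(4M)$. So $q_k^{4/3}\le q_k\le Cp_k$.

If $|x|\ge3M$, put $t=(|x|-M)/\sigma\ge2M/\sigma$. Then $q_k\le C\sigma^{-d}\varphi(t)$ and $p_k\ge C^{-1}\sigma^{-d}\varphi(2t)$. Hence

$$\frac{q_k^{4/3}}{p_k}\le C\,\frac{t^{d/3}\varphi(t)^{4/3}}{\varphi(2t)},$$

which is bounded on $[0,\infty)$ by Lemma 2.5.

For each $n$, apply Lemma 2.10 with $T$ the first time $k\ge n$ at which the state is outside $F$. A run with no cluster point and finitely many hits has $T=H=\infty$ for some $n$. Almost surely, such a run satisfies $\sum_k|\bar W_k|<\infty$. Then $\log\sigma_k$ converges, and so does $x_k$. This contradicts the absence of a cluster point. ∎

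**Proof of Corollary 2.3.** By coercivity, $f$ is constant outside a bounded set. If $g(z)$ is not a threshold, then $f$ is constant near $z$. Otherwise $z$ is regular, with $h=g(z)-g$. Applying Theorem 2.2 to a countable base of balls gives density. The value $\min g$ is not a threshold, since the gradient cannot be nonzero at a minimizer. So $f$ attains its minimum on a nonempty open set, and this set is hit.

If $g\in C^d(\mathbb R^d)$, its critical values form a null set by Sard's theorem. For almost every $\epsilon$, none of the numbers $(j+\frac12)\epsilon$, $j\in\mathbb Z$, is critical, so the first part applies. Finally, $f(\hat x)=\min f$ implies $\min(g(\hat x),M)<\min g+\epsilon<M$. ∎

**Proof of Corollary 2.4.** As in [3], couple the run with the run on a constant function. The two agree until an offspring leaves $S$. If $A=\mathbb R^d\setminus S$ has positive measure, Theorem 2.2 shows that the second run hits it. If $A$ is null, it is almost surely never hit, since offspring have conditional densities. ∎

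### 2.6 A constant population is not enough

Leaving a bounded plateau does not require population control. With constant sizes and random selection, $\log\sigma_n$ is a centered Gaussian random walk. It is unbounded above, so arbitrarily long steps occur. Theorem 2.2, in contrast, fails for constant sizes. The reason is the classical transience of random walks on the affine group (see [2]). We include a direct argument.

**Proposition 2.18.** Let $\lambda$ and $\mu$ be constant, fix $z\in\mathbb R^d$, and let $f=-\mathbf 1_{B(z,\epsilon)}$. The probability of ever hitting $B(z,\epsilon)$ tends to $0$ as $\epsilon\to0$. Under (P1) and (P2), it equals $1$ for every $\epsilon>0$.

**Proof.** The last assertion is a case of Theorem 2.2. For the first, consider the run on the zero function. Condition on all the variables $N_{k,i}$ and all labels. Then $x_{n,i}$ is an isotropic Gaussian vector. By the inequality of arithmetic and geometric means, its variance per coordinate is at least $\mu^{-1}\max_{1\le k\le n}\sigma_k^2$. Its conditional probability of lying in $B(z,1)$ is therefore at most $C(\max_{1\le k\le n}\sigma_k)^{-d}$, where $C$ may now depend on $\mu$.

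Represent $\log(\sigma_k/\sigma_0)$ as $\tau\mu^{-1/2}B_k$, with $B$ a standard Brownian motion. Except with probability $O(ne^{-\sqrt n/2})$, we have $\sup_{[0,n]}B\le\max_{1\le k\le n}B_k+n^{1/4}$. The reflection principle then gives

$$\mathbb P\Big(\max_{1\le k\le n}B_k\le n^{1/4}\Big)=O(n^{-1/4}).$$

By Borel–Cantelli along powers of $2$, almost surely $\max_{1\le k\le n}B_k\ge(n/2)^{1/4}$ for all large $n$. The conditional probabilities above are thus summable. So only finitely many offspring lie in $B(z,1)$, and almost surely none equals $z$. Their distance to $z$ is therefore bounded below by a positive random variable. The run on $f$ agrees with this run until $B(z,\epsilon)$ is hit, which gives the result. ∎

## 3 Conclusion

The plateau theorem of [3] guarantees one sample outside a bounded plateau. We have shown that, on a landscape of plateaus with smooth edges that is constant outside a bounded set, TBPSA samples every set of positive measure infinitely often. Rounding and capping the fitness therefore makes NaiveTBPSA a global optimizer, up to the rounding error. The proof allows the test to reduce the population whenever it sees different values.

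### Further work

We round only fitness values, and keep points and step-sizes exact. Rounding the search variables creates corners when $d\ge2$, and we have not determined whether corners can trap the algorithm. Without a cap on the fitness, Theorem 2.2 leaves open that the state goes to infinity. Finally, Proposition 2.12 gives the hitting time from inside a plateau when the step-size is small. A quantitative version of Corollary 2.3 from a general starting state remains open.
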